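# No Ramp Between Nested Cuts of a Haar Random State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral form factor of the modular Hamiltonian of a Haar random state has a ramp, which comes from a sum over annular non-crossing permutations. We ask what remains of it when the two traces belong to different cuts, $A|CB$ and $AC|B$, where $C$ is a site of fixed dimension $q\ge2$. A permutation with $c$ connected orbits then acquires a factor $q^{1-c}$. When the dimensions of $A$ and $B$ grow in a fixed ratio, we prove that the resulting planar formula holds uniformly over all modular times $s$, including those beyond the Heisenberg time. The formula is $O(1/s)$, so there is neither a ramp nor a plateau. We then study the dependence between the two entanglement spectra as a whole. In every finite dimension, no two functions of the spectra are more strongly correlated than the two purities. When the dimensions of $A$ and $B$ tend to infinity at arbitrary rates, the Shannon mutual information between the spectra converges to $-\frac12\sum_{k\ge1}\ln(1-q^{-2k})$, which is about $0.27$ bits for a qubit.

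## 1 Introduction

Spectral statistics are a standard diagnostic of quantum chaos. The levels of a chaotic Hamiltonian are expected to be correlated like those of a random matrix [1]. In the spectral form factor $\langle|\mathrm{tr}\,e^{-(\beta+is)H}|^2\rangle$ this correlation appears as a linear ramp followed by a plateau [2]. In JT gravity the ramp comes from the double trumpet, a wormhole made of two trumpets glued along a closed geodesic [3].

The same diagnostic applies to a state through its modular Hamiltonian $K_A=-\ln\rho_A$ [4]. Cao and Faulkner [5] derived the ramp of a Haar random state from the replica trick. Their sum over annular non-crossing permutations takes the form of two trumpets glued along $c$ connected orbits, and they proposed to read $c$ as the length of the throat. Wang and Yang [6] have since proposed a bulk origin of the modular ramp for general RT surfaces.

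A state has one modular Hamiltonian for each cut, so the two boundaries of this wormhole can be attached to different cuts of the same state. Does the ramp survive moving the cut by one qubit? More generally, how much does one entanglement spectrum know about the next? Planar diagrams alone cannot settle these questions. They are computed at fixed replica number, and for a single cut they miss the plateau altogether.

Let $\psi$ be a Haar random unit vector in $\mathcal H_A\otimes\mathcal H_C\otimes\mathcal H_B$, with dimensions $a,q,b\ge2$ and $D=aqb$. Write $\rho=\rho_A$ and $\rho'=\rho_{AC}$, and let $x$ and $y$ be the ordered lists of their nonzero eigenvalues. Primes will refer to the second cut. With traces taken over nonzero eigenvalues, the connected form factor between the cuts is

$$
g^{con}_\beta(s)=\big\langle \mathrm{tr}(a\rho)^{\beta+is}\;\mathrm{tr}(qa\rho')^{\beta-is}\big\rangle_{con}. \tag{1.1}
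$$

We write the trumpet as

$$
\mathcal Z_\lambda(z,c)=\frac1\pi\int_0^\pi\big(1+\lambda+2\sqrt\lambda\cos\theta\big)^z\cos c\theta\;d\theta. \tag{1.2}
$$

For $\lambda<1$ this equals $\lambda^{c/2}\binom zc\,{}_2F_1(-z,c-z;c+1;\lambda)$, the function found in [5]. Our results are as follows.

**Theorem 1.** *Fix $q\ge2$ and $\beta\ge0$, and let $a,b\to\infty$ with $a/(qb)\to\lambda\in(0,\infty)$. Then*

$$
\sup_{s\in\mathbb R}\Big|g^{con}_\beta(s)-\sum_{c\ge2}c\,q^{1-c}\,\mathcal Z_\lambda(\beta+is,c)\,\mathcal Z_{q^2\lambda}(\beta-is,c)\Big|\longrightarrow0. \tag{1.3}
$$

*The series is $O(1/|s|)$ as $|s|\to\infty$.*

**Theorem 2.** *For all $a,q,b\ge2$, the largest correlation coefficient between square integrable real functions $f(x)$ and $g(y)$ is*

$$
\kappa=q\sqrt{\frac{(a^2-1)(b^2-1)}{(q^2a^2-1)(q^2b^2-1)}}<\frac1q. \tag{1.4}
$$

*It is attained by the purities $\mathrm{tr}\rho^2$ and $\mathrm{tr}\rho'^2$.*

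**Theorem 3.** *Fix $q\ge2$. For all $a,b\ge2$, the joint law of $(x,y)$ has a density $L$ with respect to the product of its marginals. The $L^2$ norm of $L$ for this product measure is bounded uniformly in $a,b$. As $\min(a,b)\to\infty$,*

$$
\|L\|^2\to\prod_{k\ge1}\frac1{1-q^{-2k}},\qquad I(x;y)\to I_q=-\frac12\sum_{k\ge1}\ln(1-q^{-2k}), \tag{1.5}
$$

*where $I$ is the Shannon mutual information.*

In terms of the Dedekind function, $I_q=-\frac12\ln[q^{1/12}\eta(i\ln q/\pi)]$. Thus two neighbouring spectra, each with exponentially many levels, share a finite amount of information. Its limit does not depend on the position of the cut, provided both sides are large.

Joint laws of marginals have been studied from several directions. Christandl, Doran, Kousidis and Walter [7] showed how to compute the joint eigenvalue distribution in any given dimensions. Dartois, Lionni and Nechita [8] found limiting mixed moments of marginals, and Matsumoto and McSwiggen [9] found moments when the global spectrum is fixed. Correlations among purities were considered in [10]. Fluctuations of polynomial traces are understood for Wishart matrices [11, 12], block Gaussian matrices [13] and overlapping submatrices [14], and Section 2 is an application of those methods. To our knowledge, earlier work does not control arbitrary functions of the two spectra uniformly in the dimension, and does not contain the three theorems.

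In Section 2 we find the weight $q^{1-c}$ from annular non-crossing permutations. In Section 3 we derive an exact gluing formula in finite dimensions and prove Theorem 1. In Section 4 we represent the motion of the cut by a random quantum channel and prove Theorem 2. Section 5 proves Theorem 3, and Section 6 discusses open questions. Three estimates are proved in the appendices.

## 2 Two Cuts and Annular Non-Crossing Permutations

Let $X$ be a vector with $D$ independent standard complex Gaussian entries. Then $R=\|X\|^2$ has the Gamma distribution with parameter $D$, and is independent of $\psi=X/\sqrt R$. The matrices $W=R\rho$ and $W'=R\rho'$ are Wishart matrices built from the same $X$.

Consider a product of traces of powers of $W$ and $W'$. Let $\gamma$ be the permutation of the replicas whose cycles are the traces. Let $\gamma'$ agree with $\gamma$ on the traces of $W'$ and be the identity elsewhere. By Wick's theorem, the average of the product is

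$$
\sum_\tau a^{\#(\tau^{-1}\gamma)}\,q^{\#(\tau^{-1}\gamma')}\,b^{\#(\tau)}, \tag{2.1}
$$

where $\#$ counts orbits.

### The Planar Weight

Take $\langle\mathrm{tr}W^n\,\mathrm{tr}W'^m\rangle_{con}$, with the first trace on the exterior circle. For fixed $q,n,m$, the leading terms are the connected annular non-crossing permutations, for which $\#(\tau)+\#(\tau^{-1}\gamma)=n+m$ [11].

Suppose $\tau$ has $c$ connected, $r$ exterior and $r'$ interior orbits. Replacing $\gamma$ by $\gamma'$ erases the exterior circle and leaves a planar diagram with $r+1$ components. Euler's formula gives $\#(\tau)+(n+1)+\#(\tau^{-1}\gamma')=n+m+2(r+1)$, so

$$
\#(\tau^{-1}\gamma')=m+1+r-r'-c .
$$

The number of such permutations is $c\binom nr\binom n{r+c}\binom m{r'}\binom m{r'+c}$ [15]. Summing over $r$ and $r'$, with $\lambda=a/(qb)$, we get

$$
\big\langle\mathrm{tr}(W/qb)^n\,\mathrm{tr}(W'/b)^m\big\rangle_{con}\simeq\sum_{c\ge1}c\,q^{1-c}\,\mathcal Z_\lambda(n,c)\,\mathcal Z_{q^2\lambda}(m,c). \tag{2.2}
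$$

At $q=1$ this is the gluing formula of [5]. There the ramp is built from throats whose length $c$ is of order $s$, and these are the terms that $q^{1-c}$ suppresses. The term $c=1$ is the fluctuation of $R$, which is absent for a normalized state. Section 3 proves the continuation to complex replica numbers without using (2.2).

### Spoke Diagrams

The individual terms of (2.2) can be isolated by Wick ordering, as in [12]. Put ${:}P{:}=e^{-\Delta}P$, where $\Delta=\sum_i\partial_{X_i}\partial_{\bar X_i}$. We use three standard facts about homogeneous polynomials $P$ [16].

- The polynomial ${:}P{:}$ is the component of $P$ orthogonal to all polynomials of lower degree.
- In the average of a product of Wick ordered factors, contractions within a factor are omitted.
- For the inner product $\langle\overline{{:}P{:}}\;{:}Q{:}\rangle$, multiplication by $R$ is adjoint to $\Delta$.

For a partition $\mu$ of size $|\mu|$, with $m_c$ parts equal to $c$, define

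$$
\xi_\mu=\frac{{:}\prod_c(\mathrm{tr}W^c)^{m_c}{:}}{\sqrt{D^{|\mu|}\prod_cc^{m_c}m_c!}},\qquad H_\mu(\zeta)=\prod_c\frac{\mathrm{He}_{m_c}(\zeta_c)}{\sqrt{m_c!}},
$$

where $\mathrm{He}_m$ are the monic Hermite polynomials. Define $\xi'_\mu$ in the same way from $W'$.

**Lemma 1.** *Let $q$ be fixed and $\min(a,b)\to\infty$. All joint moments of the $\xi_\mu,\xi'_\nu$ converge to those of $H_\mu(\zeta),H_\nu(\zeta')$, where $(\zeta_c,\zeta'_c)$ are independent pairs of standard real Gaussians with correlation $q^{1-c}$.*

*Proof.* A moment with $n$ replicas in total is a constant multiple of (2.1) divided by $D^{n/2}$. The sum is restricted to those $\tau$ that send every replica into a different Wick ordered factor. Then neither $\tau$ nor $\tau^{-1}\gamma$ has a fixed point, so each has at most $n/2$ orbits. A term survives the limit only if both are pairings.

In that case $\tau\gamma\tau=\gamma^{-1}$. Hence $\tau$ matches traces of equal length $c$ and joins them by $c$ spokes with reversed orientation. There are $c$ ways to do this for each matched pair, which cancels the normalization $1/c$.

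On a matched pair, $\tau^{-1}\gamma'$ has $c$ orbits if the two traces belong to the same cut, and one orbit otherwise. The pair therefore contributes $1$ or $q^{1-c}$. The sum over matchings is Wick's rule for the stated Hermite polynomials. ∎

## 3 The Form Factor at All Times

### Expansion in Hooks

Let $(N_1,N_2)$ be $(a,qb)$ for the first cut and $(qa,b)$ for the second. Put $N=\min(N_1,N_2)$ and $\alpha=|N_1-N_2|$. We describe the first cut; the second is identical.

The nonzero eigenvalues of $W$ have density proportional to $\prod_{i<j}(w_i-w_j)^2\prod_iw_i^\alpha e^{-w_i}$. Let $\ell_j$ be the orthonormal polynomials for $w^\alpha e^{-w}$, with positive leading coefficients. The ratios of Slater determinants

$$
\mathcal L_\mu=\frac{\det[\ell_{\mu_i+N-i}(w_j)]}{\det[\ell_{N-i}(w_j)]},
$$

for $\mu$ with at most $N$ parts, form an orthonormal basis of symmetric functions.

The leading term of $\mathcal L_\mu$ is a positive multiple of the Schur polynomial $s_\mu(W)$. Also, $\mathcal L_\mu$ is orthogonal to all symmetric polynomials of lower degree. Averaging over $U(N_1)\times U(N_2)$ shows that it is orthogonal to every polynomial in $X,\bar X$ of degree below $2|\mu|$. Thus $\mathcal L_\mu$ is a positive multiple of ${:}s_\mu(W){:}$.

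A trace is a one-body operator, so it creates at most one particle-hole pair. Moving the particle at $N-1-l$ to $N-1-l+n$ gives the hook $(n-l,1^l)$, with sign $(-1)^l$. For $z=\beta+is$ we therefore have the $L^2$ expansion

$$
\mathrm{tr}(W/N_2)^z=\text{const}+\sum_{n\ge1}\ \sum_{l=0}^{\min(n,N)-1}(-1)^lJ_{nl}(z)\,\mathcal L_{(n-l,1^l)}, \tag{3.1}
$$

where

$$
J_{nl}(z)=\int_0^\infty(w/N_2)^z\,\ell_{N-1-l}(w)\,\ell_{N-1-l+n}(w)\,w^\alpha e^{-w}dw .
$$

### An Exact Gluing Formula

Let $O,O'$ be Hermitian operators on $n$ replicas that commute with the permutations of the replicas. Put $P_O=(X^{\otimes n})^\dagger OX^{\otimes n}$. Wick's theorem gives

$$
\langle{:}P_O{:}\;{:}P_{O'}{:}\rangle=n!^2\,\mathrm{Tr}_{\rm Sym}(OO')=n!\sum_{h\in S_n}\mathrm{Tr}(hOO'). \tag{3.2}
$$

Up to a positive constant, $s_\mu(W)=P_O$ for $O$ the Schur–Weyl projector $\Pi_\mu$ on $\mathcal H_A^{\otimes n}$. Likewise $s_\nu(W')$ corresponds to $\Pi_\nu$ on $\mathcal H_B^{\otimes n}$.

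We use $\mathrm{Tr}_A(h\Pi_\mu)=\chi^\mu(h)s_\mu(1^a)$ and $\mathrm{Tr}_{\rm Sym}\Pi_\mu=s_\mu(1^a)s_\mu(1^{qb})$. For a hook, $s_{(n-l,1^l)}(1^d)=\binom{n-1}l(d-l)_n/n!$, where $(d)_n$ is the rising factorial. The overlap of two hooks of size $n$ is then

$$
M_{ll'}=\big\langle\mathcal L_{(n-l,1^l)}\,\mathcal L'_{(n-l',1^{l'})}\big\rangle=G_{ll'}\sqrt{\frac{(a-l)_n\,(b-l')_n}{(qa-l')_n\,(qb-l)_n}}, \tag{3.3}
$$

$$
G_{ll'}=\frac1{n!}\sum_{h\in S_n}\chi^{(n-l,1^l)}(h)\,\chi^{(n-l',1^{l'})}(h)\,q^{\#(h)} .
$$

Hooks of different sizes are orthogonal.

We still have to remove $R$. The normalized polynomials $\mathcal R_n\propto{:}R^n{:}$ form an orthonormal basis for functions of $R$. Taking $O'=1$ in (3.2), we find that the conditional expectation of $\mathcal L_{(n-l,1^l)}$ given $R$ is $\sqrt{\pi_l}\,\mathcal R_n$, where

$$
\pi_l=\frac1{n!}\binom{n-1}l^2\frac{(N_1-l)_n(N_2-l)_n}{(D)_n}. \tag{3.4}
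$$

Now $\mathrm{tr}(W/N_2)^z=(R/D)^zF$, with $F=\mathrm{tr}(a\rho)^z$ independent of $R$. Subtracting the conditional expectation given $R$ leaves $(R/D)^z(F-\langle F\rangle)$. We do this for both cuts and take the inner product, which gives

$$
\big\langle(R/D)^{2\beta}\big\rangle\,g^{con}_\beta(s)=\sum_{n\ge1}\sum_{l,l'}(-1)^{l+l'}J_{nl}(z)\,J'_{nl'}(\bar z)\Big(M_{ll'}-\sqrt{\pi_l\pi'_{l'}}\Big). \tag{3.5}
$$

This formula is exact in all dimensions and at all times.

### The Large Dimension Limit

We need two estimates, proved in Appendices A and B.

**Lemma 2.** *Fix $q\ge2$. For all sufficiently large $a,b$, and all $n,l,l'$ occurring in (3.5), we have $|M_{ll'}|+\pi_l+\pi'_{l'}\le\mathrm{const}\cdot n^{-4}$. The constant depends only on $q$.*

**Lemma 3.** *Fix $\beta\ge0$ and let $N_1,N_2\to\infty$ with $N_1/N_2\to\lambda\in(0,\infty)$. Then $J_{nl}(\beta+is)$ is bounded uniformly in $n,l,s$ and the dimensions. For fixed $n,l$ it converges to $\mathcal Z_\lambda(\beta+is,n)$, uniformly in $s\in\mathbb R$. Moreover $|\mathcal Z_\lambda(\beta+is,c)|\le\mathrm{const}\cdot c\,|s|^{-1/2}$ for $c\ge1$ and $|s|\ge1$.*

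By these lemmas, the $n$th term of (3.5) is $O(n^{-2})$ uniformly in time and dimension. We may therefore take the limit term by term, uniformly in $s$.

For fixed $n$ we have $M_{ll'}\to q^{-n}G_{ll'}$, while $\sqrt{\pi_l}$ and $\sqrt{\pi'_l}$ tend to $\binom{n-1}l/\sqrt{n!}$. The alternating sum of the hook characters equals $n$ on $n$-cycles and vanishes elsewhere. Hence

$$
\sum_{l,l'}(-1)^{l+l'}\Big(M_{ll'}-\sqrt{\pi_l\pi'_{l'}}\Big)\longrightarrow n\,q^{1-n}-\delta_{n1}.
$$

Since $\langle(R/D)^{2\beta}\rangle\to1$, this proves (1.3). The last bound in Lemma 3 shows that the series is at most $\mathrm{const}\cdot|s|^{-1}\sum_cc^3q^{1-c}$. This completes the proof of Theorem 1. ∎

The size $n$ of the hook has become the throat length $c$. It is the energy of a particle-hole pair, and it remains well defined in finite dimensions.

## 4 Moving the Cut as a Random Channel

We now turn to arbitrary functions of the spectra. Since $x$ and $y$ are also the nonzero spectra of $\rho_{CB}$ and $\rho_B$, the problem is symmetric in $A$ and $B$. In this section and the next we assume $a\le b$.

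### Polynomial Sectors

Let $T:L^2(x)\to L^2(y)$ be the conditional expectation given $y$. By unitary invariance, the two conditional laws are as follows.

- Given $x$, we have $\rho_{CB}=V\mathrm{diag}(x)V^\dagger$ with $V:\mathbb C^a\to\mathcal H_C\otimes\mathcal H_B$ a Haar isometry. Then $y$ is the nonzero spectrum of $\mathrm{Tr}_C\,\rho_{CB}$.
- Given $y$, the matrix $\rho_{AC}$ is a Haar conjugate of $\mathrm{diag}(y,0)$. Then $x$ is the spectrum of $\mathrm{Tr}_C\,\rho_{AC}$.

Let $\mathcal V_n\subset L^2(x)$ consist of the symmetric polynomials of degree at most $n$. We also view them as conjugation invariant polynomials on Hermitian matrices of trace one. Put $\mathcal E_n=\mathcal V_n\ominus\mathcal V_{n-1}$. Then $L^2(x)=\bigoplus_n\mathcal E_n$, where $\mathcal E_0$ contains the constants and $\mathcal E_1=0$.

Both steps above are linear in the density matrix, so $T\mathcal V_n\subset\mathcal V'_n$ and $T^*\mathcal V'_n\subset\mathcal V_n$. It follows that $T\mathcal E_n\subset\mathcal E'_n$. Such polynomial decompositions are familiar from Kac's model and from Gibbs samplers [17, 18]. Let $\sigma_n$ be the norm of $T$ on $\mathcal E_n$. The maximal correlation is $\sup_{n\ge2}\sigma_n$.

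We combine the two steps into one channel. Let $B_V\subset\mathcal H_B$ be the smallest subspace such that the range of $V$ lies in $\mathcal H_C\otimes B_V$. Its dimension is at most $qa$. Given $V$, choose a Haar isometry $U:B_V\to\mathcal H_A\otimes\mathcal H_C$ and define

$$
\Phi(H)=U\,\mathrm{Tr}_C(VHV^\dagger)\,U^\dagger,\qquad\Theta(H)=\mathrm{Tr}_C\,\Phi(H).
$$

Then $\Theta$ is a random quantum channel on $a\times a$ matrices, and $(T^*Tf)(\rho)=\langle f(\Theta\rho)\rangle$.

Write $\Theta^{(j)}$ for a product of $j$ independent copies, and $\|\cdot\|_0$ for an operator norm on traceless Hermitian matrices. The next lemma is a higher derivative version of the contraction bound for Markov chains [19, Theorem 13.1].

**Lemma 4.** *Let $k\ge1$, and suppose $\langle\|\Theta^{(j)}\|_0^{2k}\rangle\le\mathrm{const}\cdot\Lambda^j$ with a constant independent of $j$. Then $\sigma_n^2\le\Lambda$ for every $n\ge2k$.*

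*Proof.* We may assume $\mathcal E_n\ne0$. Choose a nonzero real $f\in\mathcal E_n$ with $T^*Tf=\sigma_n^2f$. Then $\sigma_n^{2j}f(\rho)=\langle f(\Theta^{(j)}\rho)\rangle$. Differentiating $2k$ times in a traceless direction $H$ gives

$$
\sigma_n^{2j}\,\partial_H^{2k}f(\rho)=\big\langle(\partial^{2k}_{\Theta^{(j)}H}f)(\Theta^{(j)}\rho)\big\rangle .
$$

The degree of $f$ is exactly $n\ge2k$, so we can choose a density matrix $\rho$ and a direction $H$ with $\partial_H^{2k}f(\rho)\ne0$. The derivatives of $f$ are bounded on density matrices, so the right side is $O(\Lambda^j)$. Take $j$th roots and let $j\to\infty$. ∎

The constant may depend on the dimensions, since it disappears in the last step. We are therefore free to choose any convenient norm.

### The Purity

The group $U(qd)$ acts irreducibly on the traceless Hermitian matrices on $\mathbb C^d\otimes\mathcal H_C$. On this space $q^{-1/2}\mathrm{Tr}_C$ is a partial isometry of rank $d^2-1$. By Schur's lemma, a Haar conjugate $\tilde H$ of a traceless $H$ satisfies

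$$
\big\langle\mathrm{tr}(\mathrm{Tr}_C\tilde H)^2\big\rangle=k_d\,\mathrm{tr}H^2,\qquad k_d=\frac{q(d^2-1)}{q^2d^2-1}<\frac1q. \tag{4.1}
$$

Applying this twice gives $\langle\mathrm{tr}(\Theta H)^2\rangle=k_ak_b\,\mathrm{tr}H^2=\kappa^2\,\mathrm{tr}H^2$. Iterating, and summing over a basis of directions $H$, we obtain the hypothesis of Lemma 4 with $k=1$ and $\Lambda=\kappa^2$. Thus $\sigma_n\le\kappa$ for all $n\ge2$.

Now apply (4.1) to the traceless parts of $\rho_{AC}$ and $\rho_{CB}$. The centered purities $p,p'$ satisfy $Tp=k_ap'$ and $T^*p'=k_bp$. Their correlation is therefore $\sqrt{k_ak_b}=\kappa$, which proves Theorem 2. ∎

Given $x$ and $y$, the matrices $\rho_A$ and $\rho_B$ are independent Haar conjugates. Theorems 2 and 3 therefore also hold with the spectra replaced by these two matrices. In particular, $\kappa$ is the cosine of the angle between the averages over $U(AC)$ and $U(CB)$, acting on mean zero functions of the state. For three qubits it equals $2/5$. The restriction to states matters: on the whole unitary group, Dong and Fan [20] find $1/2$.

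### Higher Degrees

The mutual information requires a bound that decays with $n$.

**Lemma 5.** *For $k\ge1$ and $n\ge2k$,*

$$
\sigma_n^2\le\Lambda_k=\frac{(a-1)_k}{(qa-1)_k}\,\min\big\{e^{2k^2/a},\ q^{(q-1)a}\big\}. \tag{4.2}
$$

*Proof.* We work with the adjoint channel. Let $u,v$ be a Haar orthonormal pair in $\mathbb C^d$. Then $H_d=uv^\dagger+vu^\dagger$ is a Haar conjugate of $\mathrm{diag}(1,-1,0,\dots,0)$. For Hermitian $O$ define

$$
\mathcal N_d(O)=\big\langle(\mathrm{tr}\,OH_d)^{2k}\big\rangle .
$$

Its $2k$th root is a norm on Hermitian matrices modulo the identity, which is the dual of the traceless space. By iteration and Lemma 4, it suffices to prove

$$
\big\langle\mathcal N_a(\Theta^\dagger O)\big\rangle\le\mathcal N_{qa}(O\otimes1_C)\le\Lambda_k\,\mathcal N_a(O). \tag{4.3}
$$

The left side equals $\langle[\mathrm{tr}\,(O\otimes1_C)\Phi(H_a)]^{2k}\rangle$. The matrix $\Phi(H_a)$ is traceless and has trace norm at most $2$. It is therefore a convex combination of zero and of matrices with spectrum $(1,-1,0,\dots,0)$. Its law is invariant under conjugation by $U(qa)$. Inserting an independent Haar conjugation and using Jensen's inequality gives the first inequality in (4.3).

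For the second, we average over $v$ at fixed $u$:

$$
\mathcal N_d(O)=\binom{2k}k\frac{k!}{(d-1)_k}\Big\langle\big(u^\dagger O^2u-(u^\dagger Ou)^2\big)^k\Big\rangle. \tag{4.4}
$$

Let $o_1,\dots,o_a$ be the eigenvalues of $O$. For both $O$ and $O\otimes1_C$, the variance in (4.4) has the form

$$
Q(p)=\sum_{i<j}p_ip_j(o_i-o_j)^2 .
$$

The weights $p$ have the Dirichlet law with parameters $(1,\dots,1)$ in the first case and $(q,\dots,q)$ in the second. Denote these averages by $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_q$. We bound $\langle Q^k\rangle_q/\langle Q^k\rangle_1$ in two ways.

First, $Q^k$ has nonnegative coefficients. For each monomial $p^m=\prod_ip_i^{m_i}$ of degree $2k$,

$$
\frac{\langle p^m\rangle_q}{\langle p^m\rangle_1}=\frac{(a)_{2k}}{(qa)_{2k}}\prod_i\frac{(q)_{m_i}}{m_i!}\le\frac{q^{2k}(a)_{2k}}{(qa)_{2k}}\le\prod_{j<2k}\Big(1+\frac ja\Big)\le e^{2k^2/a}.
$$

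Second, since $\prod_ip_i\le a^{-a}$, the ratio of the two Dirichlet densities satisfies

$$
\frac{\Gamma(qa)}{\Gamma(a)\Gamma(q)^a}\prod_ip_i^{q-1}\le q^{(q-1)a}.
$$

Together with the prefactor in (4.4), these bounds give the second inequality in (4.3). ∎

## 5 Mutual Information

Put $\Sigma_m=\sum_{n>m}\sigma_n^2\dim\mathcal E_n$. Appendix C deduces the following from Lemma 5.

**Lemma 6.** *For fixed $q\ge2$, the sum $\Sigma_0$ is bounded uniformly in $2\le a\le b$, and*

$$
\lim_{m\to\infty}\ \limsup_{a\to\infty}\ \sup_{b\ge a}\ \Sigma_m=0 .
$$

Thus $T$ is Hilbert–Schmidt. Its kernel $L(x,y)$ is the density of the joint law with respect to the product of the marginals, and $\|L\|^2\le1+\Sigma_0$. This proves the first assertions of Theorem 3.

Let $L_m$ be the projection of $L$ onto $\mathcal V_m\otimes\mathcal V'_m$. Since $T$ is block diagonal,

$$
\|L-L_m\|^2\le\Sigma_m. \tag{5.1}
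$$

It remains to find the limit of $L_m$ for fixed $m$.

### Low Degrees

We first transfer the $\xi_\mu$ from Gaussian space to the sphere. Consider the span of the $\xi_\mu$ with $|\mu|=n$. Those $\mu$ that contain a part $1$ span the subspace of all ${:}RP{:}$, where $P$ is an invariant polynomial of bidegree $(n-1,n-1)$ in $X,\bar X$. Since $\Delta$ preserves invariance and is adjoint to $R$, the orthogonal complement consists of the ${:}Q{:}$ with $\Delta Q=0$. For these, ${:}Q{:}=Q$ is homogeneous.

Let $\mu$ have no part $1$. The projection of $\xi_\mu$ onto this complement has the form $(R/D)^ne_\mu(x)$, with $e_\mu\in\mathcal V_n$. By Lemma 1 the Gram matrix of the $\xi_\mu$ tends to the identity, so the projection changes $\xi_\mu$ by $o(1)$ in $L^2$. Also, $(R/D)^n\to1$ in $L^2$ and is independent of $x$. Hence

$$
\|e_\mu-\xi_\mu\|\to0. \tag{5.2}
$$

We define $e'_\mu(y)$ in the same way. From now on all partitions have parts at least $2$.

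The $e_\mu$ with $|\mu|\le m$ are asymptotically orthonormal. Because $\mathrm{tr}\rho=1$, their number is at least $\dim\mathcal V_m$, so they form a basis for large $a$. By Lemma 1 and (5.2),

$$
\langle e_\mu e'_\nu\rangle\to\delta_{\mu\nu}\,r_\mu,\qquad r_\mu=\prod_cq^{(1-c)m_c}.
$$

Consequently

$$
L_m(x,y)=\sum_{|\mu|,|\nu|\le m}\big(\delta_{\mu\nu}r_\mu+o(1)\big)\,e_\mu(x)\,e'_\nu(y). \tag{5.3}
$$

### The Limit

The single traces $\xi_{(c)}$ converge jointly in distribution to the $\zeta_c$, since Gaussians are determined by their moments. Lemma 1 also gives $\|\xi_\mu-H_\mu(\xi_{(2)},\xi_{(3)},\dots)\|\to0$. So the $e_\mu$ converge jointly in distribution to the $H_\mu(\zeta)$, and the same holds for the second cut.

Now take $x$ and $y$ independent. Equations (5.1) and (5.3), together with Lemma 6, show that $L$ converges in distribution to

$$
L_\infty=\sum_\mu r_\mu\,H_\mu(\zeta)\,H_\mu(\tilde\zeta),
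$$

where $\zeta$ and $\tilde\zeta$ are independent standard Gaussian sequences. They also show that

$$
\|L\|^2\to\sum_\mu r_\mu^2=\prod_{c\ge2}\frac1{1-q^{2-2c}} .
$$

The uniform $L^2$ bound makes $L\ln L$ uniformly integrable. Therefore $I(x;y)=\langle L\ln L\rangle$ converges to $\langle L_\infty\ln L_\infty\rangle$.

By Mehler's formula, $L_\infty$ is a product over $c\ge2$, convergent in $L^2$. Its $c$th factor is the density of a Gaussian pair with correlation $q^{1-c}$ relative to an independent pair. That factor has relative entropy $-\frac12\ln(1-q^{2-2c})$. Summing over $c$ proves Theorem 3. ∎

### A Chain of Sites

Consider a Haar random state on a line of $\ell$ sites of dimension $q$, with spectra $x_1,\dots,x_{\ell-1}$ at the successive cuts. Given $x_i$, the left and right Schmidt frames are independent. The spectra to the left depend only on the first frame, and those to the right only on the second. The spectra therefore form a Markov chain.

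It follows that the relative entropy of their joint law with respect to the product of all marginals is $\sum_iI(x_i;x_{i+1})$. By Theorem 3 the terms are uniformly bounded, and they approach $I_q$ away from the ends. Hence

$$
\sum_iI(x_i;x_{i+1})=\ell\,I_q+o(\ell).
$$

For qubits, $I_2\approx0.187$ nats per site.

## 6 Conclusion and Discussion

We have attached the two boundaries of the discrete double trumpet of [5] to nested cuts of a Haar random state. Moving the cut across a site of dimension $q$ weights a throat of length $c$ by $q^{1-c}$, so the displacement $\ln q$ is conjugate to the throat length. This removes the ramp, and the uniform estimate in Theorem 1 excludes a plateau as well. In the limit, all the information shared by the two spectra is carried by one Gaussian mode for each $c\ge2$.

Several questions remain. Our proofs use nesting, because they move the cut by a partial trace. We do not know whether the purities maximize the correlation between two crossing cuts. It would also be interesting to treat a site that is only weakly entangled with the rest, where a ramp might persist for a long time before decaying. Finally, the weight $qe^{-c\ln q}$ resembles that of a massive line running around the throat. This is only an analogy, and one could look for its counterpart in the bulk construction of [6], applied to two nearby RT surfaces.

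## Appendix A: Bounds on the Hook Overlaps

Here we prove Lemma 2. The hook characters satisfy

$$
\sum_l\chi^{(n-l,1^l)}(h)(-u)^l=\frac1{1-u}\prod_{\text{cycles of }h}\big(1-u^{\text{length}}\big).
$$

The cycle index formula then gives

$$
(1-u)(1-v)\sum_{l,l'}G_{ll'}(-u)^l(-v)^{l'}=[t^n]\left(\frac{(1-ut)(1-vt)}{(1-t)(1-uvt)}\right)^q .
$$

Every monomial $u^iv^j$ on the right has $|i-j|\le q$. The extreme values of $i-j$ add when polynomials are multiplied, so $G_{ll'}=0$ unless $|l-l'|\le q-1$.

The absolute values of the coefficients on the right sum to at most $4^q(n+1)^{2q-1}$. Each $G_{ll'}$ is, up to sign, a partial sum of these coefficients, and so obeys the same bound.

If $|l-l'|\le q-1$, then $qa-l'\ge(a-l)+(q-1)(a-1)$. Hence

$$
\frac{(a-l)_n}{(qa-l')_n}\le\prod_{j=1}^n\frac{a-1+j}{q(a-1)+j}.
$$

The right side decreases with $a$, and at $a=a_0$ it is $O(n^{-(q-1)(a_0-1)})$. The same holds for the factor of (3.3) containing $b$. Choosing $a_0$ large gives $|M_{ll'}|=O(n^{-4})$ for $a,b\ge a_0$.

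For $\pi_l$, put $k=n-l$, $\theta_j=D/(D+j)$ and $S=\sum_{j=1}^{n-1}\theta_j$. For $j\ge1$,

$$
\frac{(N_1+j)(N_2+j)}{(j+1)(D+j)}=1-\frac{j(N_1-1)(N_2-1)}{(j+1)(D+j)}\le e^{-\theta_j/8}.
$$

We also have $(N_i-l)_n\le N_i^l(N_i)_k$ and $\binom{n-1}l^2k!/n!\le l!^{-2}\prod_{j=k}^{n-1}j$. Substituting in (3.4), and using $j\theta_j\le S$ and $\theta_j\le1$, we obtain

$$
\pi_l\le\frac1{l!^2}\prod_{j=1}^{k-1}e^{-\theta_j/8}\prod_{j=k}^{n-1}j\theta_j\le e^{-S/8}\,\frac{(e^{1/8}S)^l}{l!^2}\le e^{-S/8+3\sqrt S}\le\mathrm{const}\cdot e^{-S/16}.
$$

For $D\ge64$ we have $S\ge64\ln\frac{64+n}{65}$, so $\pi_l=O(n^{-4})$. The same proof applies to $\pi'_{l'}$. ∎

## Appendix B: Trumpets at Arbitrarily Late Times

Here we prove Lemma 3. Put $t=w/N_2$ and $\phi_j(t)=\sqrt{N_2}\,\ell_j(w)w^{\alpha/2}e^{-w/2}$. These functions are orthonormal in $dt$, and

$$
J_{nl}(z)=\int t^z\phi_j\phi_{j+n}\,dt,\qquad j=N-1-l .
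$$

We use the standard recurrence and differential equation for Laguerre polynomials [21]. The recurrence is

$$
N_2\,t\phi_j=\sqrt{(j+1)(j+1+\alpha)}\,\phi_{j+1}+(2j+\alpha+1)\phi_j+\sqrt{j(j+\alpha)}\,\phi_{j-1}.
$$

Applying it $\lceil\beta\rceil$ times shows that $\|t^\beta\phi_j\|$ is uniformly bounded for $j<N$. By Cauchy–Schwarz, so is $J_{nl}$.

**The trumpet.** Let $t(\theta)=1+\lambda+2\sqrt\lambda\cos\theta$. The amplitude $t(\theta)^\beta\cos c\theta$ in (1.2) is bounded and has total variation $O(c)$. For $\lambda\ne1$, the phase $\ln t(\theta)$ has only the nondegenerate critical points $0$ and $\pi$. For $\lambda=1$, its second derivative is at most $-1/2$ on $[0,\pi)$. Van der Corput's lemma [22], with integration by parts away from the critical points, gives $\mathcal Z_\lambda=O(c|s|^{-1/2})$.

**Bounded times.** Fix $n,l$. The recurrence coefficients near $j$, divided by $N_2$, tend to $\sqrt\lambda$, $1+\lambda$ and $\sqrt\lambda$. Thus for polynomial $h$ and fixed $c\ge0$,

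$$
\int h\,\phi_j\phi_{j+c}\,dt\to\frac1\pi\int_0^\pi h(t(\theta))\cos c\theta\,d\theta. \tag{B.1}
$$

In particular, $\phi_j^2dt$ converges weakly and in all moments to the arcsine law on $[t_-,t_+]$, where $t_\pm=(1\pm\sqrt\lambda)^2$. This law has no atoms. Hence (B.1) with $c=0$ holds for every $h$ that is continuous on $(0,\infty)$ and bounded by a polynomial. Polynomial approximation in $L^2$ of the arcsine law, together with Cauchy–Schwarz, extends this to all $c$.

This proves convergence at each fixed $s$. For $|s-s'|\le\delta$ we have

$$
|t^{\beta+is}-t^{\beta+is'}|\le t^\beta\min(2,\delta|\ln t|).
$$

The $L^2$ norm of the right side for the arcsine law vanishes as $\delta\to0$. The convergence is therefore uniform on bounded sets of times.

**Unbounded times.** Since $\mathcal Z_\lambda\to0$ as $|s|\to\infty$, it remains to show that $J_{nl}\to0$ along any sequence on which the dimensions and $|s|$ all tend to infinity.

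In this paragraph primes denote derivatives with respect to $u=\ln t$. The Laguerre equation is

$$
\phi_j''=-Q_j\phi_j,\qquad Q_j=\Big(j+\frac{\alpha+1}2\Big)N_2t-\frac{N_2^2t^2+\alpha^2}4 .
$$

Put $F=\phi_j\phi_{j+n}$, $Q=Q_j+Q_{j+n}$ and $\Omega=\phi_j\phi'_{j+n}-\phi'_j\phi_{j+n}$. Direct differentiation gives

$$
F'''+(QF)'+QF'=nN_2t\,\Omega,\qquad\frac{d\Omega}{dt}=-nN_2F. \tag{B.2}
$$

Since $\int|F|\,dt\le1$ and $\Omega$ vanishes at infinity, we have $|\Omega|\le nN_2$.

Let $\chi$ be smooth and supported in a fixed compact interval of $u$. Multiply the first equation in (B.2) by $\chi e^{isu}$ and integrate by parts. The main term is $is(2Q-s^2)\chi Fe^{isu}$, and all other terms contribute $O((N_2^2+s^2)\|\chi\|_{C^3})$. Therefore

$$
\int F\,\Xi\,\chi\,e^{isu}du=O\big(\|\chi\|_{C^3}/|s|\big),\qquad\Xi=\frac{2Q-s^2}{N_2^2+s^2}. \tag{B.3}
$$

Pass to a subsequence on which $N_2^2/(N_2^2+s^2)\to\vartheta\in[0,1]$. The polynomial $\Xi(t)$ then converges coefficientwise to

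$$
\vartheta\,(t_+-t)(t-t_-)-(1-\vartheta),
$$

which has at most two zeros. Given $\epsilon>0$, choose a smooth cutoff $0\le\omega\le1$ with compact support in $(0,\infty)$ that avoids these zeros. We can arrange that $(1-\omega)t^\beta$ has $L^2$ norm below $\epsilon$ for the arcsine law.

The function $\chi=\omega t^{\beta+1}/\Xi$ is eventually bounded in $C^3$. So (B.3) gives $\int\omega\,t^{\beta+is}F\,dt\to0$. By Cauchy–Schwarz and (B.1), the rest of $J_{nl}$ has upper limit at most $\epsilon$ in absolute value. Since $\epsilon$ is arbitrary, $J_{nl}\to0$. ∎

## Appendix C: Summing over Degrees

Here we prove Lemma 6. Put $K_0=4q^{q-1}$ and $K_1=e^4K_0$. We first extract two bounds from (4.2).

Take $k=\lfloor n/2\rfloor$. Then

$$
\frac{(a-1)_k}{(qa-1)_k}\le\frac{(a-1)_k}{(2a-1)_k}=\frac{(a-1)_a}{(a-1+k)_a}\le\Big(\frac{4a}n\Big)^a,
$$

and so

$$
\sigma_n^2\le(K_0a/n)^a\qquad(n\ge2). \tag{C.1}
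$$

If instead $1\le k\le\min(n/2,a/10)$, each factor of $(a-1)_k/(qa-1)_k$ is at most $11/21$. Hence

$$
\sigma_n^2\le\Big(\frac{11}{21}e^{1/5}\Big)^k\le(2/3)^k. \tag{C.2}
$$

The space $\mathcal V_n$ is spanned by the monomials in $\mathrm{tr}\rho^2,\dots,\mathrm{tr}\rho^a$ of weighted degree at most $n$. Their number is at most the number of partitions of $n$, which is at most $e^{3\sqrt n}$. Attaching a unit cube to each exponent vector also bounds their number by the volume of a simplex. Thus

$$
\dim\mathcal V_n\le\min\Big\{e^{3\sqrt n},\ \frac{(n+a^2)^{a-1}}{(a-1)!\,a!}\Big\}. \tag{C.3}
$$

We divide the sum into three ranges.

**Degrees above $a^2$.** For $n\ge a^2$, (C.3) gives $\dim\mathcal V_{2n}\le\frac an(3e^2n/a^2)^a$. By (C.1), the degrees in $(n,2n]$ contribute at most $\frac an(3e^2K_0/a)^a$. Summing over $n=2^ia^2$ gives at most

$$
\frac2a\Big(\frac{3e^2K_0}a\Big)^a .
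$$

This is finite for every $a\ge2$, independent of $b$, and tends to zero as $a\to\infty$. Since $\sigma_n\le1$, it follows that $\Sigma_0$ is bounded on any finite range of $a$. We may now assume $a\ge K_1$.

**Degrees in $(K_1a,a^2]$.** Here (C.1) gives $\sigma_n^2\le e^{-4a}$, and $\dim\mathcal V_{a^2}\le e^{3a}$. These degrees contribute at most $e^{-a}$.

**Degrees in $[2,K_1a]$.** We apply (C.2) with $k=\lceil n/(20K_1)\rceil$. The contribution to $\Sigma_m$ is at most

$$
\sum_{n>m}e^{3\sqrt n}\,(2/3)^{n/(20K_1)} .
$$

This is the tail of a convergent series that does not depend on $a$ or $b$. Adding the three ranges proves both assertions of Lemma 6. ∎
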